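\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,bm,cite,enumitem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\sign}{Sgn}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bz}{\bm{z}}
\newcommand{\by}{\bm{y}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}

\begin{document}
\title{Distributed Nonsmooth Optimization with Coupled Inequality Constraints: Convergence without Saddle Points and Sharp Nonergodic Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
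\maketitle

\begin{abstract}
This note studies the distributed projected primal-dual algorithm of Liang, Zeng and Hong for strictly convex nonsmooth costs and coupled inequality constraints. Its convergence is known under Slater's condition and a large penalty gain. We prove that the primal trajectory of the same algorithm converges for every gain, with no constraint qualification, and even if the constraints are infeasible. We identify the limit and find the exact threshold for the gain. When a saddle point exists and the cost is uniformly convex of degree $p$, we show that the KKT residual, the cost error and the constraint violation at the current state are $o(1/t)$ for $2\le p<3$ and $O(t^{-1/(p-2)})$ for $p\ge3$. These exponents are optimal.
\end{abstract}

\section{Introduction}
In resource allocation over networks, agents with private costs share constraints that none of them can evaluate alone. For the same reason, no agent can tell in advance whether the constraints are strictly feasible, or feasible at all. Moreover, when a continuous-time algorithm drives a physical system, it is the current state that gets implemented, so guarantees for time averages are of limited use.

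Liang, Zeng and Hong \cite{LZH} treated coupled inequality constraints by giving each agent a local multiplier and adding a nonsmooth consensus penalty, with gain $K$, to the Lagrangian function. The resulting saddle-point dynamics has no auxiliary states and uses only signs of multiplier differences. Their main theorem states that it converges if the costs are strictly convex, Slater's condition holds, and $K>\sqrt N K_0$, where $N$ is the number of agents and $K_0$ bounds the constraint functions. They also gave an $O(1/t)$ rate for the Lagrangian value at the time averages. Later distributed methods use additional variables to handle merely convex costs \cite{LXH,WWL,FP,QL}, to handle time-varying digraphs \cite{KA}, or to obtain a nonergodic $O(1/k)$ rate by acceleration \cite{QQLS}. To our knowledge, all of these analyses need a Lagrange multiplier to exist.

The algorithm of \cite{LZH} is an Arrow--Hurwicz flow \cite{AHU}, and the convergence theorems for such flows under strict convexity also start from a saddle point \cite{CMC,Goebel}. The best residual estimate known to us that needs no regularity of the constraint map is Niederl\"ander's $o(t^{-1/2})$, for smooth strongly convex costs and linear equality constraints in Hilbert space \cite[Theorem 3.1]{Nied}. Faster rates are available if the flow is changed by anchoring or inertia \cite{SPR,HF}. For infeasible problems, convergence to the closest feasible problem has been proved for the augmented Lagrangian method \cite{CG,ACT}, which is centralized and solves a minimization problem at each step.

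The aim of this note is to strengthen the main theorem of \cite{LZH} without changing the algorithm. First, we remove Slater's condition, feasibility and the bound on $K$: the primal trajectory always converges, with an explicit error estimate, although the multipliers may diverge. Second, we replace $K>\sqrt NK_0$ by a necessary and sufficient cut condition for the limit to be the intended one. Third, when a saddle point exists, we find the optimal rates at the current state. The order $1/t$ holds without averaging exactly when the degree of uniform convexity is at most three.

Section II collects the tools and Section III states the problem. Section IV contains the main results, Section V shows by examples that they are sharp, and Section VI concludes.

{\em Notations}: $\|\cdot\|$ and $|\cdot|$ are the $\ell_2$- and $\ell_1$-norms. Vector inequalities and $[a]_+=\max\{a,0\}$ are componentwise. We write $col(\cdot)$ for stacked vectors, $\bm1\otimes a=col(a,\dots,a)$, and $f'(a;d)$ for a directional derivative.

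\section{Preliminaries}
For a closed convex set $C$, let $I_C$ be its indicator function, $\mathcal N_C(z)$ its normal cone at $z$, and $\Pi_C(z,\cdot)$ the projection onto its tangent cone at $z$. A solution of a differential inclusion is a locally absolutely continuous curve that satisfies it almost everywhere. A curve in $C$ solves $\dot z\in\Pi_C(z,\mathcal F(z))$ if and only if it solves $\dot z\in\mathcal F(z)-\mathcal N_C(z)$ \cite{AC}.

For an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ and $S\subset\mathcal V$, let $\cut(S)$ be the number of edges with exactly one end in $S$. The edge connectivity $\kappa$ is the minimum of $\cut(S)$ over $\emptyset\ne S\subsetneq\mathcal V$.

The three parts of the next lemma are from \cite{Rock70}, \cite[Theorem 3.1]{Brezis} and \cite{Sion}, respectively.

\begin{lemma}\label{lem:tools}
Let $X,Y$ be nonempty closed convex subsets of Euclidean spaces and let $F:X\times Y\to\R$ be continuous and convex-concave. For $(x,y)\in X\times Y$, put
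\[
\mathcal A(x,y)=\partial\big(F(\cdot,y)+I_X\big)(x)\times\partial\big(-F(x,\cdot)+I_Y\big)(y).
\]
\begin{enumerate}[leftmargin=*]
\item $\mathcal A$ is maximal monotone. Its graph is closed and its zeros are the saddle points of $F$.
\item If $\mathcal A(z(0))\neq\emptyset$, then $\dot z\in-\mathcal A(z)$ has a unique solution on $[0,\infty)$, which is Lipschitz. At every $t$, its right derivative is the least-norm element of $-\mathcal A(z(t))$. The norm of this derivative is nonincreasing, and so is the distance between any two solutions.
\item If $X$ is compact, then $\min_X\sup_YF=\sup_Y\min_XF$.
\end{enumerate}
\end{lemma}

On a compact set, strict convexity can always be quantified.

\begin{lemma}\label{lem:psi}
Let $f$ be convex near a compact convex set $\Omega$ and strictly convex on $\Omega$. There is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ such that, with $m(r)\triangleq r^2\psi(r)$ and $m(0)\triangleq0$,
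\begin{equation}\label{eq:psi}
f(\bb)\ge f(\ba)+f'(\ba;\bb-\ba)+m(\|\bb-\ba\|),\quad\forall\,\ba,\bb\in\Omega .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since difference quotients are monotone,
\[
f(\bb)-f(\ba)-f'(\ba;\bb-\ba)\ge J(\ba,\bb)\triangleq f(\ba)+f(\bb)-2f\big(\tfrac{\ba+\bb}2\big).
\]
The function $J$ is continuous, and positive for $\ba\ne\bb$. Let $\psi(r)$ be the smaller of $1$ and the infimum of $J(\ba,\bb)/\|\ba-\bb\|^2$ over the compact set of pairs with $\|\ba-\bb\|\ge r$.
\end{IEEEproof}

We call $f$ {\em uniformly convex of degree} $p\ge2$ if \eqref{eq:psi} holds with $m(r)=\mu r^p$ for some $\mu>0$. The case $p=2$ is strong convexity.

\section{Problem Formulation}
Agents $\mathcal V=\{1,\dots,N\}$, $N\geq2$, communicate over a graph $\mathcal G$. Agent $i$ holds a set $\Omega_i\subset\R^{n_i}$, a cost $f_i$ and a map $\bg_i=col(g_{i1},\dots,g_{iM})$. With $\bx=col(x_1,\dots,x_N)$ and $\Omega=\prod_i\Omega_i$, the problem is
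\begin{equation}\label{eq:P}
\min_{\bx\in\Omega}\ f(\bx)\triangleq\sum_{i\in\mathcal V}f_i(x_i),\quad\text{s.t. }\ \bg(\bx)\triangleq\sum_{i\in\mathcal V}\bg_i(x_i)\le\bm0 .
\end{equation}
The following is assumed throughout.

\begin{assumption}\label{as}
~
\begin{enumerate}[leftmargin=*]
\item (Convexity) Each $\Omega_i$ is nonempty, compact and convex. The functions $f_i$ and $g_{ik}$ are convex on an open convex set containing $\Omega_i$, and $f_i$ is strictly convex on $\Omega_i$.
\item (Network) $\mathcal G$ is undirected and connected.
\end{enumerate}
\end{assumption}

This is the assumption of \cite{LZH} with Slater's condition deleted. Since \eqref{eq:P} may now be infeasible, the target is the cheapest point of least violation,
\begin{equation}\label{eq:xstar}
\bx^*\triangleq\argmin\Big\{f(\bx)\ \Big|\ \bx\in\argmin_{\ba\in\Omega}\|[\bg(\ba)]_+\|\Big\}.
\end{equation}
It exists, is unique, and solves \eqref{eq:P} whenever \eqref{eq:P} is feasible.

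Let $G(\bx)\triangleq col(\bg_1(x_1),\dots,\bg_N(x_N))$ and $K_0\triangleq\max_\Omega\|G\|$. By convexity, $f$ and $G$ are Lipschitz on $\Omega$. We denote by $\ell>0$ a Lipschitz constant of $G$ on $\Omega$ and by $\delta$ the diameter of $\Omega$, and we fix any $\psi$ and $m$ as in Lemma \ref{lem:psi}.

\section{Main Results}
We first recall the algorithm and identify the problem that it solves for a given gain. We then prove convergence, and finally estimate the rate.

\subsection{Lagrangian Function and Limit Problem}
For $K\ge0$ and $\bl=col(\lambda_1,\dots,\lambda_N)\in\R^{MN}_+$, the modified Lagrangian function of \cite{LZH} is
\[
\tL(\bx,\bl)\triangleq f(\bx)+\bl^TG(\bx)-K\phi(\bl),\qquad\phi(\bl)\triangleq\sum_{\{i,j\}\in\mathcal E}|\lambda_i-\lambda_j|,
\]
and the algorithm is
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
\dot\bx&\in\Pi_\Omega\big(\bx,-\partial_{\bx}\tL(\bx,\bl)\big),&&\bx(0)\in\Omega,\\
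\dot\bl&\in\Pi_{\R^{MN}_+}\big(\bl,\,G(\bx)-K\partial\phi(\bl)\big),&&\bl(0)\in\R^{MN}_+.
\end{aligned}\right.
\end{equation}
It is distributed because the $i$th block of an element of $\partial\phi(\bl)$ is a sum, over the neighbors $j$ of $i$, of vectors $s_{ij}=-s_{ji}\in\sign(\lambda_i-\lambda_j)$, where $\sign=\partial|\cdot|$.

The gain acts as a capacity on the edges. Define
\[
\mathcal C_K\triangleq\Big\{\bu\in\R^{MN}\ \Big|\ \sum_{i\in S}u_{ik}\le K\cut(S)\text{ for all }S\subset\mathcal V\text{ and all }k\Big\}.
\]
The next lemma is a one-sided form of the known duality between total variation and cuts; see \cite{BBJ}.

\begin{lemma}\label{lem:cut}
A vector $\bu$ lies in $\mathcal C_K$ if and only if $\bl^T\bu\le K\phi(\bl)$ for all $\bl\ge\bm0$. Moreover, $\sup_{\bu\in\mathcal C_K}\bl^T\bu=K\phi(\bl)$ for $\bl\ge\bm0$.
\end{lemma}

\begin{IEEEproof}
For $\bl\geq\bm0$ and $S_k(\theta)=\{i\,|\,\lambda_{ik}>\theta\}$,
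\[
\bl^T\bu-K\phi(\bl)=\sum_{k=1}^M\int_0^\infty\Big(\sum_{i\in S_k(\theta)}u_{ik}-K\cut(S_k(\theta))\Big)d\theta .
\]
This gives necessity, and indicator vectors $\bl$ give sufficiency. Hence the closed sublinear function $K\phi+I_{\R^{MN}_+}$ is the support function of $\mathcal C_K$ \cite[Corollary 13.2.1]{RockCA}.
\end{IEEEproof}

The set $G(\Omega)-\mathcal C_K$ is nonempty and closed. It is convex because $G$ is componentwise convex and $\mathcal C_K-\R^{MN}_+\subset\mathcal C_K$. Let $\bv=col(v_1,\dots,v_N)$ be its least-norm element. The {\em limit problem} is
\begin{equation}\label{eq:PK}
f_K\triangleq\min_{\bx\in X_K}f(\bx),\qquad X_K\triangleq\{\bx\in\Omega\,|\,G(\bx)-\bv\in\mathcal C_K\}.
\end{equation}
As $X_K$ is nonempty, compact and convex, \eqref{eq:PK} has a unique solution $\bx^K$. Its Lagrangian and dual functions are
\[
H(\bx,\bl)\triangleq\tL(\bx,\bl)-\bv^T\bl,\qquad D(\bl)\triangleq\min_{\bx\in\Omega}H(\bx,\bl).
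\]

\begin{lemma}\label{lem:H}
For all $\bx\in\Omega$, the following statements hold.
\begin{enumerate}[leftmargin=*]
\item $\bv\ge\bm0$ and $\bv^TG(\bx)-K\phi(\bv)\ge\|\bv\|^2$.
\item $H(\bx,\bl+\sigma\bv)\ge H(\bx,\bl)$ for all $\bl\ge\bm0$ and $\sigma\ge0$.
\item $\sup_{\bl\ge\bm0}H(\bx,\bl)$ equals $f(\bx)$ if $\bx\in X_K$, and $+\infty$ otherwise. Also, $\sup_{\bl\ge\bm0}D(\bl)=f_K$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The least-norm property gives $\bv^T(G(\bx)-\bu)\ge\|\bv\|^2$ for all $\bu\in\mathcal C_K$. Since $-\R^{MN}_+\subset\mathcal C_K$, this forces $\bv\ge\bm0$, and optimizing over $\bu$ gives 1). Part 2) follows from 1) and $\phi(\bl+\sigma\bv)\le\phi(\bl)+\sigma\phi(\bv)$. The first claim of 3) follows from Lemma \ref{lem:cut} and homogeneity. The second then follows from part 3) of Lemma \ref{lem:tools}.
\end{IEEEproof}

To compare \eqref{eq:PK} with \eqref{eq:xstar}, put $\bv^*\triangleq\frac1N\bm1\otimes[\bg(\bx^*)]_+$, which vanishes if \eqref{eq:P} is feasible, and
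\begin{equation}\label{eq:Kstar}
K^*\triangleq\max_{1\le k\le M}\ \max_{\emptyset\ne S\subsetneq\mathcal V}\ \frac{\big[\sum_{i\in S}(g_{ik}(x_i^*)-v^*_{ik})\big]_+}{\cut(S)} .
\end{equation}

\begin{theorem}\label{thm:gain}
Under Assumption \ref{as}, the following statements are equivalent:
\begin{enumerate}[leftmargin=*]
\item $K\ge K^*$.
\item $\bx^K=\bx^*$ and $v_1=\dots=v_N$.
\end{enumerate}
In that case $\bv=\bv^*$. Moreover, $K^*\le\sqrt NK_0/(2\kappa)$.
\end{theorem}

\begin{IEEEproof}
Statement 1) is equivalent to $G(\bx^*)-\bv^*\in\mathcal C_K$, since the inequalities for $S=\mathcal V$ hold by the definition of $\bv^*$.

1) $\Rightarrow$ 2): Let $\bx\in\Omega$ and $G(\bx)-\bu\in\mathcal C_K$. Taking $S=\mathcal V$ gives $\bg(\bx)\le\sum_iu_i$, so
\[
\sqrt N\|\bv^*\|=\|[\bg(\bx^*)]_+\|\le\|[\bg(\bx)]_+\|\le\sqrt N\|\bu\| .
\]
Since $\bv^*\in G(\Omega)-\mathcal C_K$, it follows that $\bv=\bv^*$. It also follows that $X_K$ contains $\bx^*$ and consists of points of least violation. Thus $\bx^K=\bx^*$.

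2) $\Rightarrow$ 1): We have $\bg(\bx^*)\le Nv_1$ because $\bx^*\in X_K$. Lemma \ref{lem:H} gives $v_1\ge\bm0$ and $v_1^T(\bg(\bx^*)-Nv_1)\ge0$. So $\bg(\bx^*)$ and $Nv_1$ agree in each component in which $v_1$ is positive. Hence $Nv_1=[\bg(\bx^*)]_+$, that is, $\bv=\bv^*$, and $G(\bx^*)-\bv^*\in\mathcal C_K$.

Finally, let $S$ have $n$ elements. The sum in \eqref{eq:Kstar} is at most $\sum_{i\in S}g_{ik}(x_i^*)-\frac nN\sum_{i\in\mathcal V}g_{ik}(x^*_i)$. By the Cauchy--Schwarz inequality, this is at most $\sqrt{n(N-n)/N}\,K_0\le\sqrt NK_0/2$.
\end{IEEEproof}

\begin{remark}\label{rem:saddle}
Two comments are in order.
\begin{itemize}[leftmargin=*]
\item The gain required in \cite{LZH} exceeds $2\kappa K^*$. Related thresholds for consensus optimization, in terms of cuts and edge connectivity, appear in \cite{BBJ,ZYB}.
\item If $\tL$ has a saddle point $(\hat\bx,\hat\bl)$, then $G(\hat\bx)\in\mathcal C_K$ by Lemma \ref{lem:cut}. Hence $\bv=\bm0$ and $H=\tL$, and Lemma \ref{lem:H} gives $\hat\bx=\bx^K$ and $D(\hat\bl)=f_K$. If \eqref{eq:P} is feasible with a Lagrange multiplier $\lambda^*$ and $K\ge K^*$, then $\tL(\bx^*,\bl)\le f(\bx^*)\le\tL(\bx,\bm1\otimes\lambda^*)$ for all $\bx\in\Omega$ and $\bl\geq\bm0$, so $(\bx^*,\bm1\otimes\lambda^*)$ is a saddle point. This covers the setting of \cite{LZH}.
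\end{itemize}
\end{remark}

\subsection{Existence and Convergence}
Write $\bz=(\bx,\bl)$, and let $\mathcal A$ be the operator of Lemma \ref{lem:tools} for $\tL$ on $\Omega\times\R^{MN}_+$. From now on, dots denote right derivatives.

\begin{lemma}\label{lem:exist}
Algorithm \eqref{eq:alg} has a unique solution, which is Lipschitz. At every time, and for all $\ba\in\Omega$ and $\bq\ge\bm0$,
\begin{subequations}\label{eq:E}
\begin{align}
(\bx-\ba)^T\dot\bx&\le H(\ba,\bl)-H(\bx,\bl)-m(\|\bx-\ba\|),\label{eq:E1}\\
(\bl-\bq)^T(\dot\bl-\bv)&\le H(\bx,\bl)-H(\bx,\bq).\label{eq:E2}
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
By the sum rule for subdifferentials, $\mathcal A$ has nonempty values on $\Omega\times\R^{MN}_+$ and the normal cone form of \eqref{eq:alg} is $\dot\bz\in-\mathcal A(\bz)$. Thus Lemma \ref{lem:tools} applies. The first component of the inclusion bounds $(\bx-\ba)^T\dot\bx$ by the directional derivative of $f+\bl^TG$ at $\bx$ along $\ba-\bx$. Then \eqref{eq:psi} and the convexity of $\bl^TG$ give \eqref{eq:E1}. The second component gives $(\bl-\bq)^T\dot\bl\le\tL(\bx,\bl)-\tL(\bx,\bq)$, which is \eqref{eq:E2}.
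\end{IEEEproof}

The error will be measured by
\begin{equation}\label{eq:eps}
\varepsilon(t)\triangleq\min_{\bq\ge\bm0}\Big\{f_K-D(\bq)+\frac{\delta^2+\|\bl(0)-\bq\|^2}{2t}\Big\},\quad t>0 .
\end{equation}
The minimum is attained because $D$ is continuous and $D\le f_K$. By part 3) of Lemma \ref{lem:H}, $\varepsilon(t)\to0$ as $t\to\infty$, whether or not $D$ has a maximizer.

The following is our main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, for every $K\ge0$ and every initial value, the solution of \eqref{eq:alg} satisfies
\[
\lim_{t\to\infty}\bx(t)=\bx^K,\qquad\lim_{t\to\infty}\bl(t)/t=\bv .
\]
More precisely, for all $t>0$,
\begin{align}
\|\bx(t)-\bx^K\|&\le3r\quad\text{for every $r>0$ with }m(r)\ge\varepsilon(t),\label{eq:xbound}\\
\|\bl(t)-\bl(0)-t\bv\|&\le\sqrt{8t\varepsilon(t)} .\label{eq:lbound}
\end{align}
In particular, $\bx(t)\to\bx^*$ with $\lambda_i(t)-\lambda_j(t)=o(t)$ for all $i,j$ if and only if $K\ge K^*$.
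\end{theorem}

There may be no equilibrium at which to center a Lyapunov function. We therefore compare $\bl$ with a weighted average of its own past, shifted along $\bv$. Moving reference points of this kind were used by Zamani and Glineur \cite{ZG} for the last iterate of the subgradient method. Here the primal reference point must also be chosen, and the key is a differential inequality whose right-hand side does not depend on that choice. The appearance of a least-norm drift is classical for nonexpansive dynamics \cite{Pazy}.

\begin{IEEEproof}
Fix $t>0$, a minimizer $\bq$ in \eqref{eq:eps}, and $r>0$ with $m(r)\ge\varepsilon(t)$.

{\em Step 1: the reference multiplier.} For $s\in[0,t]$, define $w$ and $\by$ by
\[
w(s)=\frac1{t-s+1/\psi(r)},\qquad\dot\by=w(\bl-\by)+\bv,\quad\by(0)=\bq .
\]
Then $\dot w=w^2$, $w(0)\le1/t$ and $w\le w(t)=\psi(r)$. Since $\frac d{ds}(w\by)=w^2\bl+w\bv\ge\bm0$, we have $\by\ge\bm0$. Put $e(s)\triangleq f_K-D(\by(s))\geq0$.

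{\em Step 2: a family of Lyapunov functions.} For a fixed $\ba\in\Omega$, consider the Lipschitz function
\[
V_{\ba}(s)\triangleq w\big(f_K-H(\ba,\by)\big)+\frac{w^2}2\|\bl-\by\|^2+\frac{w^2}2\|\bx-\ba\|^2 .
\]
We estimate the derivatives of its three terms at almost every $s$.

As $\sigma\downarrow0$, $\by(s+\sigma)=(1-\sigma w)\by+\sigma w\bl+\sigma\bv+o(\sigma)$. The function $H(\ba,\cdot)$ is Lipschitz and concave, and it is nondecreasing along $\bv$ by Lemma \ref{lem:H}. Hence $\frac d{ds}H(\ba,\by)\ge w(H(\ba,\bl)-H(\ba,\by))$, and so
\[
\frac d{ds}\Big[w\big(f_K-H(\ba,\by)\big)\Big]\le w^2\big(f_K-H(\ba,\bl)\big).
\]
Next, $\frac d{ds}[w(\bl-\by)]=w(\dot\bl-\bv)$. By \eqref{eq:E2} and $H(\bx,\by)\ge D(\by)$,
\[
\frac d{ds}\Big[\frac{w^2}2\|\bl-\by\|^2\Big]\le w^2\big(H(\bx,\bl)-D(\by)\big).
\]
Finally, $w\rho^2-m(\rho)\le wr^2$ for all $\rho\ge0$. This is clear for $\rho\le r$, and for $\rho>r$ the left side is nonpositive since $w\le\psi(r)\le\psi(\rho)$. By \eqref{eq:E1},
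\[
\frac d{ds}\Big[\frac{w^2}2\|\bx-\ba\|^2\Big]\le w^2\big(H(\ba,\bl)-H(\bx,\bl)+wr^2\big).
\]
The sum of the three estimates is $\dot V_{\ba}\le w^2(e+wr^2)$. Also $V_{\ba}(0)\le w(0)\varepsilon(t)$, because $w(0)\le1/t$. Therefore
\begin{equation}\label{eq:B}
V_{\ba}(s)\le B(s)\triangleq w(0)\varepsilon(t)+\int_0^sw^2(e+wr^2)\,d\sigma,\quad\forall\,\ba\in\Omega,\ s\in[0,t].
\end{equation}

{\em Step 3: choice of the primal reference point.} At each $s$, apply \eqref{eq:B} with the minimizer of $H(\cdot,\by(s))$ over $\Omega$. This gives $we\le B$ on $[0,t]$, and hence
\[
\frac d{ds}\frac Bw=we+w^2r^2-B\le r^2\dot w .
\]
Thus $B(t)/w(t)\le\varepsilon(t)+r^2\psi(r)\le2m(r)$.

Now let $\ba$ minimize $H(\cdot,\by(t))$, and put $\alpha=\|\ba-\bx^K\|$ and $\beta=\|\bx(t)-\ba\|$. Part 3) of Lemma \ref{lem:H}, the optimality of $\ba$ and \eqref{eq:psi} give
\[
e(t)\ge H(\bx^K,\by(t))-H(\ba,\by(t))\ge m(\alpha).
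\]
So \eqref{eq:B} at $s=t$ yields
\[
m(\alpha)+\tfrac12\psi(r)\beta^2\le2r^2\psi(r).
\]
In particular $\beta\le2r$, so $\alpha+\beta\le3r$ if $\alpha\le r$. If $\alpha>r$, then $\alpha^2+\beta^2/2\le2r^2$, and $\alpha+\beta\le\sqrt6\,r$ by the Cauchy--Schwarz inequality. This proves \eqref{eq:xbound}.

{\em Step 4: the multipliers.} Apply \eqref{eq:E} at the point $(\bx^K,\bq+s\bv)$. By Lemma \ref{lem:H},
\begin{equation}\label{eq:drift}
\frac12\frac d{ds}\big(\|\bx-\bx^K\|^2+\|\bl-\bq-s\bv\|^2\big)\le H(\bx^K,\bl)-H(\bx,\bq+s\bv)\le f_K-H(\bx,\bq).
\end{equation}
Since $H(\bx,\bq)\ge D(\bq)$, integration gives $\|\bl(t)-\bq-t\bv\|^2\le2t\varepsilon(t)$. Also $\|\bl(0)-\bq\|^2\le2t\varepsilon(t)$ by \eqref{eq:eps}, and \eqref{eq:lbound} follows.

The two limits follow from $\varepsilon(t)\to0$, and the last assertion follows from Theorem \ref{thm:gain}.
\end{IEEEproof}

\begin{remark}
Strict convexity cannot be dropped from Theorem \ref{thm:main}; see Example \ref{ex:osc}. For merely convex costs, \eqref{eq:drift} still holds for every $\bq\ge\bm0$, with $\bx^K$ any solution of \eqref{eq:PK}. By Jensen's inequality, each cluster point $\bar\bx$ of $\frac1t\int_0^t\bx(s)ds$ then satisfies $H(\bar\bx,\bq)\le f_K$ for all $\bq\geq\bm0$. By Lemma \ref{lem:H}, the time averages thus approach the solution set of \eqref{eq:PK}.
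\end{remark}

\subsection{Convergence Rate}
In this subsection, $\tL$ is assumed to have a saddle point $\hat\bz=(\bx^K,\hat\bl)$. By Remark \ref{rem:saddle}, $\bv=\bm0$ and $H=\tL$. If $m(r)=\mu r^p$, taking $\bq=\hat\bl$ in \eqref{eq:eps} turns \eqref{eq:xbound} into
\begin{equation}\label{eq:dist}
\|\bx(t)-\bx^K\|\le3\Big(\frac{\delta^2+\|\bl(0)-\hat\bl\|^2}{2\mu t}\Big)^{1/p}.
\end{equation}
The cost error and the constraint violation decay faster than this. They are controlled by the KKT residual
\[
c(t)\triangleq\min\{\|\xi\|\,|\,\xi\in\mathcal A(\bz(t))\}=\|\dot\bz(t)\| .
\]
By Lemma \ref{lem:tools}, $c$ is nonincreasing and $\|\bz(t)-\hat\bz\|\le R\triangleq\|\bz(0)-\hat\bz\|$. We bound the time needed to halve $c$.

\begin{lemma}\label{lem:band}
Let $\eta>0$. An interval on which $\eta\le c\le2\eta$ has length at most
\[
\frac{16R}\eta+\frac1{16\ell}+\frac{64}{\psi(\eta/(256\ell))}.
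\]
\end{lemma}

\begin{IEEEproof}
Put $\tau=1/(16\ell)$ and $r=\eta\tau/16$. Suppose that the interval contains $[t_1,t_1+T+\tau]$ with $T>16R/\eta$. It suffices to show that $T\le64/\psi(r)$. Write $h(s)=\tL(\bz(s))$ and $\Delta(s)=\|\bx(s+\tau)-\bx(s)\|$. We show that $\Delta$ is large on average, and then that this causes dissipation.

{\em Step 1: the Lagrangian value.} By \eqref{eq:E}, the function $\sigma\mapsto\tL(\bx(\sigma),\bl(s))+\dot\bx(s)^T\bx(\sigma)$ is minimal at $\sigma=s$, and $\sigma\mapsto\tL(\bx(s),\bl(\sigma))-\dot\bl(s)^T\bl(\sigma)$ is maximal there. The functions $\bz$, $f(\bx)$, $G(\bx)$ and $\phi(\bl)$ are Lipschitz in time. Hence, for almost every $s$,
\begin{equation}\label{eq:chain}
\frac d{ds}f(\bx)+\bl^T\frac d{ds}G(\bx)=-\|\dot\bx\|^2,\qquad\dot\bl^TG(\bx)-K\frac d{ds}\phi(\bl)=\|\dot\bl\|^2 .
\end{equation}
Adding these gives the nonsmooth form of the classical Lagrangian identity (see \cite{Nied}),
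\begin{equation}\label{eq:id}
\dot h=\|\dot\bl\|^2-\|\dot\bx\|^2=c^2-2\|\dot\bx\|^2 .
\end{equation}
Moreover, \eqref{eq:E} at $\hat\bz$, together with $\tL(\bx^K,\bl)\le f_K\le\tL(\bx,\hat\bl)$, gives $|h-f_K|\le Rc\le2\eta R$ on the interval.

{\em Step 2: the primal displacement.} Let $s\in[t_1,t_1+T]$. The first identity in \eqref{eq:chain} gives
\[
\int_s^{s+\tau}\|\dot\bx\|^2d\sigma=\tL(\bx(s),\bl(s))-\tL(\bx(s+\tau),\bl(s))-\int_s^{s+\tau}(\bl(\sigma)-\bl(s))^T\frac d{d\sigma}G(\bx(\sigma))\,d\sigma .
\]
By \eqref{eq:E1} at time $s$, the difference of the first two terms is at most $2\eta\Delta(s)$. The last integral has absolute value at most $2\ell\eta^2\tau^2=\eta^2\tau/8$. Then \eqref{eq:id} yields
\[
h(s+\tau)-h(s)\ge\tfrac34\eta^2\tau-4\eta\Delta(s).
\]
Integrate over $s\in[t_1,t_1+T]$. The left side becomes a difference of two integrals of $h$ over intervals of length $\tau$, so it is at most $4\eta R\tau$. Therefore
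\begin{equation}\label{eq:avg}
\frac1T\int_{t_1}^{t_1+T}\Delta(s)\,ds\ge\frac3{16}\eta\tau-\frac{R\tau}T\ge\frac{\eta\tau}8=2r .
\end{equation}

{\em Step 3: dissipation.} Add \eqref{eq:E} at time $s$ with reference point $\bz(s+\tau)$ to \eqref{eq:E} at time $s+\tau$ with reference point $\bz(s)$. The Lagrangian terms cancel, leaving
\[
\frac d{ds}\|\bz(s+\tau)-\bz(s)\|^2\le-4m(\Delta(s)).
\]
Since $\|\bz(t_1+\tau)-\bz(t_1)\|\le2\eta\tau$, we get $\int_{t_1}^{t_1+T}m(\Delta)ds\le\eta^2\tau^2=256r^2$.

On the other hand, $m(\rho)\ge4r\psi(r)(\rho-r)$ for all $\rho\ge0$. This is trivial for $\rho\le r$, and otherwise it follows from $\rho^2\ge4r(\rho-r)$. By \eqref{eq:avg}, the same integral is at least $4r^2\psi(r)T$. Hence $T\le64/\psi(r)$.
\end{IEEEproof}

\begin{theorem}\label{thm:rate}
Under Assumption \ref{as}, suppose that $\tL$ has a saddle point. Then the following statements hold.
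\begin{enumerate}[leftmargin=*]
\item For every $\eta>0$, we have $c(t)\le\eta$ as soon as
\begin{equation}\label{eq:time}
t>\frac{32R}\eta+\sum_{j\ge0:\ 2^j\eta<c(0)}\Big(\frac1{16\ell}+\frac{64}{\psi(2^j\eta/(256\ell))}\Big).
\end{equation}
\item $\bz(t)$ converges to a saddle point of $\tL$, and for all $t\geq0$,
\[
\|[\bg(\bx(t))]_+\|\le\sqrt N\,c(t),\qquad|f(\bx(t))-f_K|\le(R+\|\hat\bl\|)\,c(t).
\]
\item If $f$ is uniformly convex of degree $p$, then
\[
c(t)=\begin{cases}o(1/t),&2\le p<3,\\ O(t^{-1/(p-2)}),&p\ge3.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) If $c(t)>\eta$, then $[0,t]$ is covered by the intervals $\{s\,|\,2^j\eta<c(s)\le2^{j+1}\eta\}$ with $j\ge0$ and $2^j\eta<c(0)$. By Lemma \ref{lem:band}, their total length is at most the right side of \eqref{eq:time}.

2) By 1), $c(t)\to0$. The trajectory is bounded and $\mathcal A$ has closed graph, so $\bz$ has a cluster point $\bz_\infty$ which is a saddle point. Since $\|\bz(t)-\bz_\infty\|$ is nonincreasing, $\bz(t)\to\bz_\infty$.

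For $\bq\ge\bm0$, inequality \eqref{eq:E2} at $\bl+\bq$ and the subadditivity of $\phi$ give
\[
\bq^TG(\bx)-K\phi(\bq)\le\bq^T\dot\bl\le\|\bq\|c .
\]
The choice $\bq=\bm1\otimes[\bg(\bx)]_+$ bounds the violation. The choice $\bq=\hat\bl$ gives $f_K\le\tL(\bx,\hat\bl)\le f(\bx)+\|\hat\bl\|c$. Finally, \eqref{eq:E} at $(\bx^K,\bm0)$ gives
\[
f(\bx)-f_K\le\|\bz-(\bx^K,\bm0)\|\,c\le(R+\|\hat\bl\|)c .
\]

3) As $\eta\to0$, the sum in \eqref{eq:time} is $O(\log(1/\eta))$ for $p=2$ and $O(\eta^{2-p})$ for $p>2$. This settles the case $p\ge3$. For $p<3$ the sum is $o(1/\eta)$, so $\limsup_{t\to\infty}tc(t)\le32R$. Apply this to the solution restarted at a time $t_0$, with the saddle point $\bz_\infty$. It gives $\limsup_{t\to\infty}tc(t)\le32\|\bz(t_0)-\bz_\infty\|$, and the right side tends to zero as $t_0\to\infty$.
\end{IEEEproof}

Under the hypotheses of \cite{LZH}, Theorem \ref{thm:rate} applies with $\bx^K=\bx^*$, so it contains the convergence theorem of that paper. Once $\psi$ and $\ell$ are given, the proof of \eqref{eq:time} uses neither finite dimension, compactness nor the sign of the multipliers. In the setting of \cite[Theorem 3.1]{Nied}, it therefore improves the residual estimate from $o(t^{-1/2})$ to $O(1/t)$.

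\section{Examples}
All examples have $M=1$ and two agents joined by an edge. The first illustrates Theorem \ref{thm:main}, and the others show that the rates are sharp.

\begin{example}
Let $\Omega_i=[0,1]$, $f_i=x_i^2$, $g_1=\frac32-x_1$ and $g_2=-x_2$. Then $\bx^*=(\frac34,\frac34)$ and $K^*=\frac34$, whereas \cite{LZH} requires $K>\sqrt{26}/2\approx2.55$. For $\frac12\le K<\frac34$, the limit is the feasible but suboptimal point $(\frac32-K,K)$. For $K<\frac12$, the limit is $(1,K)$ and $\bl(t)/t\to(\frac12-K,0)$.

If instead $\Omega_i=[-1,1]$, $f_i=(x_i-1)^2$ and $g_i=x_i^2+d$, then \eqref{eq:P} has no multiplier for $d=0$ and is infeasible for $d>0$. In both cases $K^*=0$, and $\bx(t)\to\bx^*=\bm0$ for every gain.
\end{example}

In the remaining examples, $\Omega_i=[-1,1]$, and the two agents have the same data and initial values. By uniqueness they share one trajectory $(x,\lambda)$, on which the sign term is zero. Slater's condition holds, and the only saddle point has $x=0$ and $\lambda=1$.

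\begin{example}\label{ex:osc}
Let $p\ge3$, $f_i=|x|^p-x$ and $g_i=x$, so that $f$ is uniformly convex of degree $p$. Put $x=\rho\cos\theta$ and $\lambda=1+\rho\sin\theta$, and start with $0<p\rho(0)^{p-2}\le1$. The projections stay inactive, and
\[
\dot\rho=-p\rho^{p-1}|\cos\theta|^p,\qquad\dot\theta=1+p\rho^{p-2}|\cos\theta|^{p-2}\cos\theta\sin\theta\ge\tfrac12 .
\]
Hence $\rho(t)^{2-p}\le\rho(0)^{2-p}+p(p-2)t$, and $x=\rho$ at arbitrarily large times. At those times the residual, the violation and the cost error are all at least a constant times $t^{-1/(p-2)}$. Thus Theorem \ref{thm:rate} is sharp for $p\ge3$, and the order $1/t$ fails for every $p>3$. If the term $|x|^p$ is deleted, $\rho$ is constant and $x(t)$ does not converge.
\end{example}

\begin{example}
Let $k\ge2$, $f_i=\frac k{k+1}|x|^{1+1/k}-x$ and $g_i=x$. Then $f$ is strongly convex on $\Omega$, hence uniformly convex of every degree $p\geq2$. With $u=1-\lambda$, the dynamics for $x\ge0$ is
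\[
\dot x=u-x^{1/k},\qquad\dot u=-x .
\]
Start from $x(0)=0$ and $u(0)>0$ with $4k(2u(0))^{2k-2}<1$. For $0<u\le u(0)$, we have $\dot x>0$ at $x=0$, and at $x=(2u)^k$,
\[
\frac d{dt}\big(x-(2u)^k\big)=-u+4ku(2u)^{2k-2}<0 .
\]
So $0\le x\le(2u)^k$ and $\dot u\ge-(2u)^k$ for all time, and $u(t)$ is at least a constant times $(1+t)^{-1/(k-1)}$. Since $u\to0$, we have $u(t)=\int_t^\infty x(s)ds$. Therefore $x(t)$ is not $O(t^{-1-\gamma})$ for any $\gamma>1/(k-1)$, and neither are the residual, the violation and the cost error. As $k$ is arbitrary, the exponent $1$ cannot be improved for $2\le p<3$.
\end{example}

\begin{example}
Fix $p\ge2$ and a time $t\ge1$, and put $b=(2t)^{-1/p}$. Let $f_i=|x|^p/p-b^{p-1}x$, $g_i=b^{p-1}x$, $x(0)=b$ and $\lambda(0)=0$. Then
\[
\dot x=b^{p-1}(1-\lambda)-x^{p-1},\qquad\dot\lambda=b^{p-1}x .
\]
As long as $\lambda\le\frac12$, we have $b/2\le x\le b$ and $\dot\lambda\le1/(2t)$. Hence $x(t)\ge\frac12(2t)^{-1/p}$. The quantities $\mu$, $\delta$ and $\|\bl(0)-\hat\bl\|$ do not depend on $t$, so the order of the bound \eqref{eq:dist} is optimal.
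\end{example}

\section{Conclusion}
For strictly convex costs on compact local sets, the primal trajectory of the algorithm of \cite{LZH} converges for every gain, with no assumption on feasibility or multipliers. From the cut threshold $K^*$ on, its limit is the cheapest point of least violation. When a saddle point exists, the optimal exponent for the residual, the cost error and the violation at the current state is $1$ up to degree three and $1/(p-2)$ beyond it.

\end{document}
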